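# Sampling Noise Changes the Exponent of the Saddle-to-Saddle Time in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep linear network (DLN) with small initial weights learns its teacher one mode at a time. At depth $L\ge3$ and initialization scale $\varepsilon$, the gradient-flow time scale for each mode is $\varepsilon^{2-L}$, divided by the mode's singular value. We prove that online stochastic gradient descent (SGD) obeys a different law, even with noiseless labels. For learning rates $\eta$ polynomially between $\varepsilon^{L-2}$ and $\varepsilon^{2(L-2)/(3L-2)}$, the second mode takes off at a time asymptotic to an explicit constant times
$$\varepsilon^{2-L}\,(\eta/\varepsilon^{L-2})^{L/(3L-4)}.$$
During the wait, noise from the unlearned modes cancels their singular values from the dynamics, and the unused weights follow a Hebbian flow that does not involve the teacher. The last layer grows like $t^{1/4}$ and the sharpness diverges. At larger learning rates, the sharpness comes within any fixed power of $1/\eta$ before the unused weights move. The results hold for the discrete algorithm and almost every initialization, without balance or alignment assumptions.

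## 1 Introduction

Networks trained from small weights acquire features in stages, separated by long plateaus of the loss. DLNs are where this is best understood. From an aligned initialization of scale $\varepsilon$, gradient flow learns the mode with singular value $s_i$ at time
$$t_i\sim \frac{\varepsilon^{2-L}}{(L-2)s_i}\tag{1}$$
(Saxe et al., 2014; Gissin et al., 2020). In practice gradients are stochastic. The golden path hypothesis (Vyas et al., 2024) suggests that, in online learning, the noiseless trajectory still describes what is learned.

Corlouer et al. (2026) examined this question for DLNs. Their formula for the gradient covariance contains a data-mismatch term, which survives at a saddle even without label noise. Assuming balance and alignment at all times, they reduce training to one diffusion per mode and conclude that the saddle-to-saddle regime is essentially unchanged. Their experiments nevertheless show SGD learning more slowly than gradient flow. They leave open the removal of both assumptions and the effect of a finite learning rate.

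We determine what the data-mismatch noise does on the plateau between the first and second modes. It destroys balance, and the resulting dynamics change both the exponent in (1) and the dependence on the teacher.

### 1.1 Contributions

1. **A new escape law.** We find the asymptotic take-off time of the second mode, including its constant (Theorem 3.1). At depth three it has order $\eta^{3/5}\varepsilon^{-8/5}$, in place of $\varepsilon^{-1}$.
2. **Noise removes the teacher's spectrum.** On the plateau, the unused weights perform gradient ascent on the variance of the last hidden layer. Weak and strong modes obey the same equation.
3. **Sharpening and a second threshold.** We prove power laws for the layer norms and the sharpness. The upper end of our range of learning rates is the exponent at which sharpening overtakes feature learning (Theorem 4.1).

### 1.2 Related work

#### 1.2.1 Plateaus under gradient flow

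Incremental learning in linear networks was developed by Saxe et al. (2014), Gissin et al. (2020), Li, Luo and Lyu (2021) and Jacot et al. (2021). We follow the last two in describing the first escape through a homogeneous flow. Rawal and DeWeese (2026) extend the power law for the first escape to smooth nonlinear networks. These analyses are deterministic.

#### 1.2.2 Noise near saddles

Chen et al. (2023) and Ziyin et al. (2023) show that multiplicative noise can make a saddle attractive. Sahasrabudhe (2026) reports plateaus stabilized by gradient noise. Our damping term is of this kind. Here it acts on only one layer and weakens over time, so the saddle is eventually left.

#### 1.2.3 Drift along symmetries

SGD breaks the conservation laws of gradient flow (Kunin et al., 2021; Ziyin et al., 2024). The closest antecedent of our growth law is due to Pashakhanloo and Zavatone-Veth (2026). For undercomplete linear autoencoders, they derive an effective model in which scales grow like the square root of time until stability is lost. We prove the corresponding law for discrete SGD at depth $L\ge3$ and determine its effect on the next feature.

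Limit theorems for slow drift (Katzenberger, 1991; Li, Wang and Arora, 2022) cover compact sets and times of order $1/\eta$. Our trajectories leave every compact set and run for polynomially longer. We therefore average directly, using correctors in the spirit of Kushner (1984).

## 2 Preliminaries

### 2.1 Online SGD

Fix $L\ge3$ and $d\ge2$, and put $K=L-1$. The student is $W=W_L\cdots W_1$ with $W_l\in\mathbb R^{d\times d}$. We write $W_{\le l}$ and $W_{>l}$ for partial products, $|\cdot|$ for the Frobenius norm, and $\sigma_i(\cdot)$ for singular values.

The teacher is $M$, the gap is $\Delta=M-W$, and the loss is $\mathcal L=\frac12|\Delta|^2$. Each step draws a fresh $x\sim\mathcal N(0,I)$ and performs
$$W_l\leftarrow W_l+\eta\,r_lh_{l-1}^\top,\qquad h_l=W_{\le l}x,\quad r_l=W_{>l}^\top r,\quad r=\Delta x.$$
Step $k$ takes place at time $t=\eta k$.

### 2.2 Assumptions

- **Teacher.** $M$ is invertible and its singular values satisfy $s_1>s_2$. Its top singular vectors are $u,v$. We set $M_\perp=M-s_1uv^\top$, so the plateau loss is $\mathcal L_1=\frac12|M_\perp|^2$.
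- **Initialization.** $W_l(0)=\varepsilon\Theta_l$, where $\Theta$ is fixed and satisfies the conclusion of Proposition 2.1.
- **Learning rate.** $\eta=\varepsilon^\gamma$ with $0<\gamma<L-2$. Thus $\lambda:=\eta/\varepsilon^{L-2}\to\infty$.

Limits are taken as $\varepsilon\to0$. Statements about SGD hold with probability tending to one.

### 2.3 Active and dormant weights

Put $n_L=u$. Define unit vectors $n_{l-1}$ and gains $w_l>0$ by $W_l^\top n_l=w_ln_{l-1}$. With $\Pi_l=I-n_ln_l^\top$,
$$W_l=(w_ln_l+c_l)n_{l-1}^\top+N_l,\qquad c_l=\Pi_lW_ln_{l-1},\quad N_l=W_l\Pi_{l-1}.$$
The gains carry the first mode. We call the $N_l$ the *dormant weights*, and write $B=N_L$ and $Z=N_K\cdots N_1$.

**Proposition 2.1 (First escape).** *Let $F(\Theta)=\langle M,\Theta_L\cdots\Theta_1\rangle$. For Lebesgue-almost every $\Theta$, the flow $\dot\Theta=\nabla F$ blows up in finite time. Its direction converges to a balanced rank-one network whose product is a positive multiple of $uv^\top$. Its dormant weights converge to finite limits $\bar N_l$ with $\bar N_K\cdots\bar N_1\neq0$.*

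Gaussian initialization is therefore covered almost surely. Define the *Hebbian flow*
$$\frac{dN_l}{d\tau}=\nabla_{N_l}\tfrac12|N_K\cdots N_1|^2,\qquad N_l(0)=\bar N_l,\qquad l\le K.\tag{2}$$
Along it, $d|N|^2/d\tau=2K|Z|^2$. Euler's identity and Cauchy–Schwarz show that $|Z|/|N|^K$ is nondecreasing. Hence (2) blows up at a finite time $\tau_*$.

## 3 Sampling noise sets the length of the plateau

Define
$$\gamma_c=\frac{2(L-2)}{3L-2},\qquad T=\Big(\frac{(3L-4)\tau_*}{4L-4}\Big)^{\frac{2L-2}{3L-4}}\Big(\frac{s_1^2}{4\mathcal L_1}\Big)^{\frac{L-2}{3L-4}}\varepsilon^{2-L}\lambda^{\frac{L}{3L-4}}.$$

**Theorem 3.1 (Escape law).** *Let $\gamma_c<\gamma<L-2$.*

1. *Fix $a\in(0,1)$. Until time $(1-a)T$ we have $\sigma_2(W)=O(\varepsilon^L)$. On $[C\varepsilon^{2-L},(1-a)T]$, for a suitable constant $C$, we have $W=s_1uv^\top+o(1)$. On this interval the lowest $d-1$ singular values of $W_l/\varepsilon$, $l\le K$, are within $o(1)$ of the top $d-1$ singular values of $N_l(\tau)$ in (2), where*
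$$\tau=\tau_*\,(t/T)^{(3L-4)/(2L-2)}.$$
2. *The first time at which $\sigma_2(W)\ge\varepsilon^L/\eta$ is $(1+o(1))T$.*
3. *If $\gamma\ge\frac9{10}(L-2)$, then for each sufficiently small fixed $\mu_0>0$, the first time at which $\mathcal L\le\mathcal L_1-\mu_0$ is also $(1+o(1))T$.*

**Example.** Let $M=USV^\top$. Take the aligned initialization $\Theta_1=V^\top$, $\Theta_L=U$, and $\Theta_l=I$ otherwise. Direct integration verifies the conclusion of Proposition 2.1 and gives
$$\tau_*=\frac{(1-s_2/s_1)^2}{2L-4}.$$
SGD is slower than (1) by a factor of order $\lambda^{L/(3L-4)}$, although it starts exactly balanced and aligned.

**The mechanism.** The following account is heuristic. The proof is in the appendices.

On the plateau, the residual $r\approx M_\perp x$ is orthogonal to the learned output direction, so it mainly perturbs the last layer. The squared perturbations accumulate in the imbalance $|W_L|^2-|W_K|^2$. This gives $d(w_L^4)/dt\approx4\mathcal L_1s_1^2\eta$. Since the product of the gains stays at $s_1$, each lower gain shrinks like
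$$w(t)=\big(1+4\mathcal L_1\eta t/s_1^2\big)^{-1/(4K)}.\tag{3}$$
The same noise damps the dormant part of the last layer:
$$\dot B\approx M_\perp Z^\top-\tfrac12\eta w^{2L-4}M_\perp M_\perp^\top B,\qquad \dot N_l\approx\nabla_{N_l}\langle M_\perp,BZ\rangle.$$
The first equation equilibrates at $B^\top M_\perp=2Z/(\eta w^{2L-4})$. The teacher cancels because the same matrix supplies the signal and the noise. What remains is (2), run on the clock
$$d\tau=\frac{2\varepsilon^{2L-4}}{\eta\,w(t)^{2L-4}}\,dt.\tag{4}$$
This clock reaches $\tau_*$ at time $(1+o(1))T$.

## 4 The plateau is a phase of progressive sharpening

**Theorem 4.1 (Growth and sharpening).** *Let $0<\gamma<L-2$ and fix $a\in(0,1)$. At times satisfying $t/\varepsilon^{2-L}\to\infty$, $t\le(1-a)T$ and $w(t)^2\ge\eta^{1-a}$,*
$$\sigma_1(W_L)\sim(4\mathcal L_1s_1^2\eta t)^{1/4},\qquad \sigma_1(W_l)\sim w(t)\ \ (l\le K),\qquad \lambda_{\max}(\nabla^2\mathcal L)\sim \frac{Ks_1^2}{w(t)^2}.$$
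*If $\gamma\le\gamma_c$, the sharpness reaches order $\eta^{a-1}$ at a time $o(T)$. At that time $W=s_1uv^\top+o(1)$ and $\sigma_2(W)=O(\varepsilon^L)$. The singular values of $N_l/\varepsilon$, $l\le K$, are still within $o(1)$ of those of $\bar N_l$.*

At times comparable to $T$, the product of learning rate and sharpness has order $\eta\lambda^{2/(3L-4)}$. This tends to zero exactly when $\gamma>\gamma_c$.

## 5 Discussion

A flat loss curve can conceal a large reorganization of the network. Unlearned modes generate noise, the noise unbalances the learned mode, and the imbalance controls when the next mode appears. A model that imposes balance throughout training excludes this mechanism.

**Limitations.** We treat batch size one, fixed dimension, an invertible teacher and the rank-one plateau. For $\gamma_c<\gamma<\frac9{10}(L-2)$, we prove that the plateau lasts until $T$ and that the second singular value then takes off, but not that it reaches order one. We do not identify the next saddle or follow the dynamics past the loss of stability.

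**Future directions.** We expect the same exponents on later plateaus. It also remains open whether the second mode is ever learned when $\gamma<\gamma_c$.

## Appendix A. Exact identities and conventions

### A.1 Identities

Write $G^+$ for the value of $G$ after one step, and $\partial G=G^+-G$. The symbol $\mathbb E$ denotes expectation over the current sample.

Put $m_l=w_1\cdots w_l$ and $m=m_L$. Define $z_0=0$ and $w_lz_l=c_l+N_lz_{l-1}$. We abbreviate
$$n=n_K,\quad z=z_K,\quad y=w_Kz,\quad \varphi=z_L,\quad\Lambda=w_L/w_K,\quad \varrho=W^\top u=mn_0.$$
With the conventions $N_{\le0}=\Pi_0$ and $N_{>L}=\Pi_L$,
$$W_{\le l}=m_l(n_l+z_l)n_0^\top+N_{\le l},\qquad W=m(u+\varphi)n_0^\top+BZ.\tag{A1}$$
The active residuals are
$$e:=\Delta^\top(u+\varphi)=s_1v+(M_\perp-BZ)^\top\varphi-(1+|\varphi|^2)\varrho,\qquad j:=\Pi_L\Delta n_0=M_\perp n_0-m\varphi.\tag{A2}$$
Let $A=s_1I-M_\perp M_\perp^\top/s_1\succ0$. Eliminating $n_0$ gives
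$$j=-A\varphi-M_\perp e/s_1+O\big((|e|+|\varphi|)(|e|+|\varphi|+|BZ|)\big).\tag{A3}$$

We have $\Pi_lr_l=N_{>l}^\top r$ and $r_l\cdot m_l(n_l+z_l)=m\,e\cdot x$. These determine $r_l$, and give $\partial W_l=X_l+Y_l+D_l$ with
$$\begin{aligned}
X_l&=\frac{w_K^2}{w_l}\,n_l\Big[\xi_0(n_{l-1}+z_{l-1})+\frac{N_{<l}\,\xi}{m_{l-1}}\Big]^\top,\\
Y_l&=\frac{m_{l-1}}{m_{K-1}}(I-n_lz_l^\top)N_{>l}^\top\pi\,(n_{l-1}+z_{l-1})^\top,\\
D_l&=\eta(I-n_lz_l^\top)N_{>l}^\top r\,(N_{<l}x)^\top.
\end{aligned}\tag{A4}$$
Here
$$\xi=\frac{\eta m}{w_K^2}(e\cdot x)x,\qquad \xi_0=n_0\cdot\xi,\qquad \pi=\eta m_{K-1}(n_0\cdot x)\Pi_Lr.$$
Thus $\mathbb E\xi=\eta me/w_K^2$ and $\mathbb E\pi=\eta m_{K-1}j$.

Differentiating the definitions in Section 2.3 gives
$$\begin{aligned}
dw_l&=n_l^\top dW_l\,n_{l-1}+c_l\cdot dn_l,\qquad w_l\,dn_{l-1}=\Pi_{l-1}dW_l^\top n_l+N_l^\top dn_l,\\
dc_l&=\Pi_l\,dW_l\,n_{l-1}+N_l\,dn_{l-1}-w_l\,dn_l-n_l(c_l\cdot dn_l),\\
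dN_l&=\Pi_l\,dW_l\,\Pi_{l-1}-c_l\,dn_{l-1}^\top-N_l\,dn_{l-1}n_{l-1}^\top-n_l\,dn_l^\top N_l.
\end{aligned}\tag{A5}$$

Let $\hat y=(n+z)/w_L$. Then $\varphi=\Pi_LW_L\hat y$ and $u^\top W_L\hat y=1$. These yield the exact formula
$$\partial\varphi=\eta(h_K\cdot\hat y^+)\big(\Pi_Lr-(u\cdot r)\varphi\big)+B(I-zn^\top)\,\partial(n+z)/w_L^+.\tag{A6}$$

Finally, the imbalances $Q_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ satisfy
$$\partial Q_l=\eta^2\big(|r_{l+1}|^2h_lh_l^\top-|h_{l-1}|^2r_lr_l^\top\big),\qquad \Pi_lQ_ln_l=N_{l+1}^\top c_{l+1}-w_lc_l.\tag{A7}$$

### A.2 Concentration and damping

We write $\lesssim$ for inequality up to a constant, and $\lessapprox$ for inequality up to a power of $\log(1/\varepsilon)$.

All scales and time horizons below are polynomial in $\varepsilon$. We may therefore condition each sample on $|x|\le\log(1/\varepsilon)$. This changes probabilities and moments by less than any power of $\varepsilon$, and we suppress errors of that size.

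Martingale differences with predictable bounds $a_k$ have sums $\lessapprox(\sum_Ia_k^2)^{1/2}$, simultaneously over all windows $I$. This follows from Azuma's inequality and a union bound over windows and dyadic values of $\sum_I a_k^2$. We use it for finitely many explicit sequences per window.

**Lemma A.1 (Damping).** *Let $\mathsf r_k=o(1)$ and $Y_k$ be positive and predictable, with $Y_i\lesssim Y_k(1+\sum_i^k\mathsf r)^C$ for $i\le k$.*

*(a) Suppose $V\ge0$, $\mathbb E\partial V\le-\mathsf rV+\mathsf rY^2$ and $|\partial V-\mathbb E\partial V|\le\sqrt{\mathsf r}\,Y(\sqrt V+Y)$. Then $V\lessapprox V_0\exp(-\frac12\sum\mathsf r)+Y^2$.*

*(b) Suppose $\partial V=-\mathsf RV+R$, where $\mathsf R$ is symmetric with eigenvalues comparable to $\mathsf r$. Suppose $|\sum_IR|\le Y_{\max I}$ whenever $\sum_I\mathsf r\le1$. Then $|V|\lesssim|V_0|\exp(-\sum\mathsf r/C)+Y$. The one-sided version holds for scalar inequalities.*

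*Proof.* Use variation of constants, and divide time into windows with $\sum\mathsf r\asymp1$. In (b), apply Abel summation on each window and sum the geometrically decaying contributions. In (a), the martingale term at step $k$ is
$$\lessapprox\Big(\sum_{i<k}\mathsf r_i\exp\big(-2\textstyle\sum_i^k\mathsf r\big)\,Y_i^2(V_i+Y_i^2)\Big)^{1/2}.$$
This is sublinear in the $V_i$, so the bound follows by induction on $k$. ∎

## Appendix B. Reaching the plateau

### B.1 Estimates in a cone

In this appendix put $a=w_1$ and $\upsilon=|\varphi|+|n_0-v|$. Let $\varkappa=\eta a^{L-2}$, and use the intrinsic time $\tau=\sum\varkappa$. Suppose that initially
$$|N_l|\le\rho_0\ (l\le L),\qquad |c_l|\le\rho_0\ (l\le K),\qquad|Q_l|\le\rho_0^2,\qquad \upsilon+\rho_0/a\le\nu.$$
For SGD we take $\rho_0\asymp\varepsilon$, $a=o(1)$ initially, and $\nu$ a positive power of $\varepsilon$. We run for intrinsic time $O(\log(1/\varepsilon))$. We stop if a bound on $N_l$ or $c_l$ doubles, or if $\upsilon$ or some $|w_l/a-1|$ exceeds a small constant. Put $\mathfrak e=\rho_0/a+\sqrt\eta$.

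By (A7), $|Q_l|\lessapprox\rho_0^2+\eta a^2$. Taking traces gives $|w_l/a-1|\lessapprox\upsilon^2+\mathfrak e$. Up to errors $\lessapprox\varkappa(\upsilon^2+\mathfrak e)$, equations (A2) and (A4)–(A6) give
$$\mathbb E\partial\log a=\varkappa(s_1-a^L),\quad \mathbb E\partial\varphi=\varkappa(M_\perp n_0-s_1\varphi),\quad \mathbb E\partial n_0=\varkappa\big(M_\perp^\top\varphi-s_1(n_0-v)\big).$$
The increments of these variables are $\lessapprox\varkappa$. The linear system for $(\varphi,n_0-v)$ contracts at rate $s_1-s_2$. The amplitude $a$ grows exponentially in $\tau$ and then converges to $s_1^{1/L}$. Consequently
$$\upsilon+\mathfrak e\lessapprox\nu\exp(-\tau/C)+\varepsilon+\sqrt\eta.\tag{B1}$$

For $1\le l\le K$ we have $|\partial n_l|\lessapprox\varkappa\rho_0/a$ and $|\Pi_l\partial Q_l|\lessapprox\varkappa^2a\rho_0$. Summing gives $|\Pi_lQ_ln_l|\lessapprox\rho_0^2+\eta a\rho_0$. Hence (A7) and (A5) give
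$$|c_l|\lessapprox\rho_0(\upsilon+\mathfrak e)\ \ (l\le K),\qquad |\mathbb E\partial N_l|\lessapprox\varkappa\rho_0(\upsilon+\mathfrak e),\qquad|\partial N_l|\lessapprox\varkappa\rho_0.\tag{B2}$$
The second-order terms in $\partial N_l$ carry the factor $\rho_0$ because SGD preserves networks of hidden width one. Thus each $N_l$ changes by $\lessapprox\rho_0(\nu+\varepsilon+\sqrt\eta)$, and the stopping conditions are never met.

For the flow $\dot\Theta=\nabla F$, the same computation applies with $\Delta$ replaced by $M$. The martingales, the logarithms and the terms $a^L,\varepsilon,\eta$ are then absent. For any sufficiently small constant $\nu$, the flow blows up in the direction stated in Proposition 2.1, and the $N_l$ converge exponentially in $\tau$.

### B.2 Proof of Proposition 2.1

*Blow-up.* Along the flow, $F$ increases and $d|\Theta|^2/dt=2LF$. Since $F$ is multilinear, the flow preserves volume. The points of a centered ball whose forward orbits keep $F\le0$ form a forward-invariant set of finite volume. By Poincaré recurrence almost all of them are recurrent, hence critical. They therefore form a null set. Once $F>0$, the ratio $F/|\Theta|^L$ increases, and the flow blows up.

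*Direction.* After a time change, $\Theta/|\Theta|$ follows the gradient flow of $F$ on the sphere. By Łojasiewicz's theorem it converges to a critical point with $F>0$.

At such a point, $\nabla_lF$ is the same positive multiple of $\Theta_l$ for every $l$. This forces balance, so $\Theta_l=O_l\operatorname{diag}(a_i)O_{l-1}^\top$. The equations for $l=1$ and $l=L$ show that the columns of $O_L,O_0$ are singular pairs of $M$.

If two of the $a_i$ are positive, there is a direction of positive curvature, because $\sum s_ia_i^L$ is strictly convex in the variables $a_i^2$. If only one is positive and its singular value is below $s_1$, rotation toward $(u,v)$ has positive curvature. By the center-stable manifold theorem, the initial points converging to such strict saddles form a null set (as in Lee et al., 2019).

*Nondegeneracy.* The remaining critical points form a connected set, parametrized by $(n_1,\dots,n_K)$. By B.1, its basin $\mathcal G$ is open, and every point of $\mathcal G$ flows into one connected conic neighborhood. So $\mathcal G$ is connected.

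The estimates of B.1 use only algebraic identities and absolute values. They also hold for complex initial data near a real point, with bilinear transposes and time variable $\tau$. Hence $\bar N$ is locally a uniform limit of holomorphic functions, and is analytic on $\mathcal G$.

At the aligned initialization, $\bar N_l$ has singular values $(1-s_i/s_1)^{-1/(L-2)}$ for $i\ge2$, and $\bar N_K\cdots\bar N_1\ne0$. The zero set of this product is therefore null. ∎

### B.3 The state at the start of the plateau

**Lemma B.1.** *There is a stopping time $t_0=O(\varepsilon^{2-L})$ such that $\sigma_2(W)=O(\varepsilon^L)$ until $t_0$. At $t_0$,*
$$N_l=\varepsilon\bar N_l+o(\varepsilon),\quad |c_l|\lessapprox\varepsilon(\varepsilon+\sqrt\eta)\ (l\le K),\quad|Q_l|\lessapprox\varepsilon^2+\eta,\quad|e|+|\varphi|\lessapprox\sqrt\eta.$$

*Proof.* The rescaled weights $W_l/\varepsilon$ follow a stochastic Euler scheme for $\dot\Theta=\nabla F$. Its step is $\eta\varepsilon^{L-2}$, and its drift is perturbed by $O(\varepsilon^L|\Theta|^{2L-1})$.

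Until $|\Theta|=\varepsilon^{-c}$, the integrated Lipschitz constant is $O(1+c\log(1/\varepsilon))$. For small $c$, Grönwall's inequality makes the tracking error a positive power of $\varepsilon$. From there B.1 applies. It gives every claim except the last, and also $|e|+|\varphi|\lessapprox\varepsilon+\sqrt\eta$.

For the last claim let $V=\mathcal L-\mathcal L_1+C\varepsilon^L$. By (A1)–(A4) and $s_1>s_2$,
$$V\asymp|e|^2+|\varphi|^2+\varepsilon^L\asymp|\nabla\mathcal L|^2+\varepsilon^L.$$
Hence $\mathbb E\partial V\le-\eta V/C+C\eta^2$. Apply Lemma A.1(a) for a further time $C\log(1/\varepsilon)$. ∎

## Appendix C. Averaging on the plateau

### C.1 Scales and stopping rule

From now on, time is measured from $t_0$. Let $w=w(t)$ be as in (3). Let $\rho$ be the running maximum of $\varepsilon$ and the $|N_l|$, $l\le K$. We use the following scales.

| Scale | Meaning |
|---|---|
| $\omega=w^L$ | ratio of a lower gain to the last gain |
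| $\chi=\eta/w^2$ | learning rate times sharpness |
| $\zeta=\rho/w$ | relative size of the dormant weights |
| $\psi=(\chi+\rho^{L-2}/w^{2K})^{1/2}$ | size of $\Lambda\varphi$ |
| $\vartheta=\zeta+\psi$ | expansion parameter |
| $g=\chi\omega^2\psi^2=\chi^2\omega^2+\eta\rho^{L-2}$ | rate of change of $B$ per step |
| $\beta=\omega+\eta\rho^{L-2}/g,\quad b=\beta\rho$ | $b$ is the size of $B$ |
| $\tilde\beta=\omega+\vartheta\beta$ | size of $e$ relative to $\varphi$ |

The quantities $\rho,\psi,\vartheta,w\vartheta$ and $\beta-\omega$ are nondecreasing, and $\partial(\omega^{-2})\asymp\chi^2\omega^2$. These facts verify the condition on $Y$ in each use of Lemma A.1.

Fix a small $\kappa>0$. We run until
$$t\ge2T,\qquad\text{or}\quad\chi\ge\varepsilon^{4\kappa},\qquad\text{or}\quad\rho^{L-2}\ge\varepsilon^{3\kappa}w^{2K}.\tag{C1}$$
Until then $\vartheta\le\vartheta_*:=\varepsilon^{\kappa/L}$. A step is *early* if $\omega\ge\vartheta_*^{1/10}$, and *late* otherwise.

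We also stop if one of the following fails. Here $C_0$ is a large constant, and $\delta>0$ is chosen last.

- **(H1)** For $l\le K$, the numbers $w_l/w$ and $w_Lw^K$ lie in $[C_0^{-1},C_0]$, and $|c_l|\le\rho$.
- **(H2)** $|B|,|y|\le\varepsilon^{-\delta}b$.
- **(H3)** $|e|\le\varepsilon^{-\delta}\tilde\beta\omega\psi$ and $|\varphi|\le\varepsilon^{-\delta}\omega\psi$.
- **(H4)** The sum of $\beta^2g$ over all previous steps is at most $\varepsilon^{-\delta}$.

These hold initially by Lemma B.1. We will strictly improve each of them, so none can be the first to fail.

We use three further pieces of notation.

- $X\prec Y$ means $|X|\le\varepsilon^{-C\delta}Y$, with $C$ independent of $\delta$.
- $X\ll Y$ means $|X|\le\varepsilon^cY$, with $c>0$ independent of $\delta$. For small $\delta$, $X\prec\vartheta Y$ implies $X\ll Y$.
- $R=O(a;a')$ means $R\prec a$ and $\mathbb ER\prec a'$. Such terms sum to $\prec a\sqrt{|I|}+a'|I|$ over a window $I$.

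A window is *steady* if $w$ and $\rho$ vary on it by at most a factor two. The run is covered by $O(\log(1/\varepsilon))$ steady windows. On each we freeze the scales and write $\mathsf g=g|I|$.

Using $\eta\rho^{L-2}\le\beta g$, we obtain
$$|\pi|\lessapprox\sqrt g,\quad\mathbb E\pi\prec g/\psi,\quad \xi\prec\tilde\beta\chi\omega\psi\le\vartheta\tilde\beta\sqrt g,\quad D_l\prec\rho\beta^2g\ (l\le K),\quad D_L\prec bg.\tag{C2}$$

### C.2 The active gains

**Lemma C.1.** *For $l<K$, $\operatorname{tr}Q_l\prec w^2\vartheta^2$. The bounds on the gains in (H1) hold with constants independent of $C_0$. As $\eta t\to\infty$, we have $w_L\sim s_1w^{-K}$ and $w_l\sim w$ for $l\le K$.*

*Proof.* By (A7), $\partial\operatorname{tr}Q_l=|\partial W_{l+1}|^2-|\partial W_l|^2$. For $l\le K$, (C2) gives $|\partial W_l|^2\prec w^2\vartheta^2\beta^2g$. The first claim follows from (H4). In particular $w_l/w_K-1\prec\vartheta$.

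Let $\alpha=w_L^2$. By (A2), $m-s_1\prec\vartheta$. Hence
$$\operatorname{tr}Q_K=\alpha-(s_1^2/\alpha)^{1/K}+o(1),\qquad \mathbb E|\partial W_L|^2=(1+o(1))\,2\mathcal L_1s_1^2\eta^2/\alpha.$$
The martingale part of $\sum|\partial W_L|^2$ is $\prec\eta(\sum\chi^2\omega^4)^{1/2}\prec\eta$. Therefore
$$\alpha-(s_1^2/\alpha)^{1/K}=(1+o(1))E+o(1),\qquad E:=\sum 2\mathcal L_1s_1^2\eta^2/\alpha.$$
It follows that $\alpha\asymp1+E$ and $\partial(1+E)^2\asymp\eta^2$. So $\alpha^2\asymp1+\eta t$. As $\eta t\to\infty$ we get $\alpha\sim E$, and then $\alpha^2\sim4\mathcal L_1s_1^2\eta t$. ∎

### C.3 One-step expansions

Consider smooth functions of the variables
$$n_0,\dots,n_K,\quad \omega,\quad w_Lw^K,\quad\text{and}\quad w_l/w,\ N_l/w,\ c_l/w\ \ (l\le K).$$
Write $\mathcal S_i$ for any such function that vanishes to order $i$ on $\mathcal I=\{N_l=0,\ c_l=0:\ l\le K\}$, and put $\mathcal S_{-1}=\mathcal S_0$. Define
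$$\tilde\pi=B^\top\pi/w,\qquad\iota=\operatorname{tr}Q_1/w^2,\qquad f=\langle M_\perp,BZ\rangle.$$
Write $\mathcal T$ for any expression of the form
$$\mathcal T=w(\mathcal S_2+\iota\mathcal S_1)\xi+w\mathcal S_1\tilde\pi+\vartheta\rho\,O(\beta\sqrt g;\beta^2g).$$

**Lemma C.2.** *For $G\in\mathcal S_i$,*
$$\partial G=\mathcal S_i\xi+\mathcal S_{i-1}\tilde\pi+\zeta^iO(\vartheta\beta\sqrt g;\beta^2g).\tag{C3}$$
*For $i=0$ the remainder improves to $\tilde\beta\,O(\vartheta\sqrt g;\beta g)$. More specifically,*
$$\begin{aligned}
\partial\varrho&=P_0\xi+\mathcal S_1\tilde\pi+\tilde\beta\,O(\vartheta\sqrt g;\beta g),\qquad P_0=m\textstyle\sum_{l\le L}(w_K/m_l)^2W_{<l}^\top W_{<l},\\
\partial z&=\mathcal S_1\xi+(w/w_K)(I+\mathcal S_1)\tilde\pi+\zeta\,O(\vartheta\beta\sqrt g;\beta^2g),\\
\partial n&=\Lambda^{-2}\xi_0z+\mathcal S_2\xi+\zeta\,O(\vartheta\beta\sqrt g;\beta^2g),
\end{aligned}\tag{C4}$$
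*and*
$$\begin{aligned}
\partial(w_{l+1}c_l)&=w\mathcal T\quad(l<K),\qquad\qquad \partial(w_Ly)=w_L(B^\top\pi+\mathcal T),\\
\partial N_l&=\eta\nabla_lf+\mathcal T-\mathbf 1_{l=1}(w_K/w_1)^2\big(c_1\xi^\top\Pi_0+N_1\xi n_0^\top\big)\quad(l\le K).
\end{aligned}\tag{C5}$$

*Proof.* These functions depend only on $W_1/w,\dots,W_K/w$ and $w^KW_L^\top u$. In these variables, (A4) splits a step into four parts.

1. The $X$ part, which is linear in $\xi$.
2. The part $Y_L^\top u$, which is $n+z$ times a scalar of the form $O(\omega^2\psi\sqrt g;\omega^2g)$.
3. The parts $Y_l$ with $l\le K$, which are linear in $\tilde\pi\prec\zeta\beta\sqrt g$.
4. The $D$ parts, which are $\prec\zeta\beta^2g$.

A straight step of type 1 or 2 that starts in $\mathcal I$ stays in $\mathcal I$. Those parts therefore preserve the order of vanishing, also in the second-order Taylor term. Parts 3 and 4 lower it by at most one. This proves (C3). The second-order terms are $\prec\vartheta^2\beta^2g$ for $i=0$, and $\prec\vartheta\zeta\beta^2g$ for $i=1$.

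For the coefficients, insert (A4) into (A5). Along $X$,
$$\frac{dw_l}{w_l}=\frac{w_K^2}{w_l^2}\xi_0+\mathcal S_2\xi,\qquad dn_{l-1}=\frac{w_K^2}{w_l^2}\Big(\xi_0z_{l-1}+\frac{N_{<l}\xi}{m_{l-1}}\Big)+\mathcal S_2\xi.$$
For $2\le l\le K$ this gives $dc_l=-c_l\,dw_{l+1}/w_{l+1}+w\mathcal S_2\xi$. For $l=1$ there is the additional term $w_K^2(w_1^{-2}-w_2^{-2})N_1\xi$, which has the form $w(\iota\mathcal S_1+\mathcal S_2)\xi$. Also $\Pi_lX_l=0$. This gives the $X$ terms of (C5).

Part 2 has $dn=z\,dw_L/w_L$, so it changes the quantities in (C5) only at order two. In part 3, $\Pi_KY_Kn_{K-1}=B^\top\pi$, and every other contribution to (C5) has an additional factor $\mathcal S_1$. In part 4, $\Pi_lD_l\Pi_{l-1}$ has mean $\eta\nabla_lf$ up to $\prec\vartheta\rho\beta^2g$, because $\Delta-M_\perp\prec\vartheta$. The other contributions of part 4 are $\prec\vartheta\rho\beta^2g$.

The same substitutions give the formulas for $z$ and $n$. The formula for $\varrho$ follows from $d\varrho=\sum_l(m/m_l)W_{<l}^\top dW_l^\top n_l$. ∎

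We next classify adapted sequences $G$ with $G\prec a$ by their increments.

- $G$ is **tame** of size $a$ if $\partial G=a\,O(\sqrt g;\chi\omega\psi)$. It is **small** if it is tame of size $1$ and $G\prec\psi$.
- $G$ is **regular** of size $a$ if $\partial G=G'\xi+a\,O(\sqrt g;g/\psi)$, where $G'\prec a/\beta$ and $G'$ is tame of size $a/(\beta\psi)$.
- $G$ is **slow** of size $a$ if $\partial G=G'\xi+G''\tilde\pi+a\,O(\beta\sqrt g;\beta^2g)$, where $G'$ and $G''$ are regular of sizes $a$ and $a/\zeta$.

By (C2), slow implies regular, and regular implies tame. The tame, regular and slow classes are closed under products, with sizes multiplying. They are also closed under smooth functions of size-one elements. If $G$ is regular of size $a$ and $H$ is small, then $G'H$ is $a/\beta$ times a small sequence.

By Lemma C.2, each $\mathcal S_i$ is slow of size $\zeta^i$. Both $\varrho-s_1v$ and $z/\zeta$ are regular of size $\beta$.

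Expanding $B=\Pi_LW_L\Pi_K$, and inserting (C4) into (A6), gives
$$\partial B=\pi y^\top+\eta\Pi_Lr(Zx)^\top-c_L\partial n^\top-B\,\partial n\,n^\top+O_\prec(\vartheta bg),\qquad c_L=w_K\Lambda\varphi-Bz,\tag{C6}$$
$$\Lambda\,\partial\varphi=(I+U)\pi+U'\xi-\Lambda^{-1}\varphi\xi_0+\vartheta\,O(\sqrt g;g).\tag{C7}$$
Here $U=|z|^2I+B\mathcal S_0B^\top/w^2$ and $U'=B\mathcal S_1/w$. In (C7) we used $u\cdot r=e\cdot x-\varphi\cdot r$. It follows that $B$ is regular of size $b$, that $\varphi$ is regular of size $\omega$, and that $\Lambda\varphi$ is small.

Taking increments in (A2) gives
$$\partial e=\big[(M_\perp-BZ)^\top-2\varrho\varphi^\top\big]\partial\varphi-(1+|\varphi|^2)\partial\varrho+\tilde\beta\,O(\vartheta\sqrt g;g).$$
By (C4) and (C7), this has the form
$$\partial e=-P\xi+J\pi+\tilde\beta\,O(\vartheta\sqrt g;g),\tag{C8}$$
where $P$ and $J$ are regular of sizes $1$ and $\tilde\beta$. By Lemma C.1,
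$$P-P_*\prec\vartheta,\qquad P_*:=s_1\big(I+(K-1+\Lambda^{-2})vv^\top\big),\qquad J-\Lambda^{-1}M_\perp^\top\prec\vartheta\tilde\beta.$$

We remove the term $U'\xi$ from (C7) by setting
$$\tilde\varphi=\varphi+\Lambda^{-1}U'P^{-1}e,\qquad p=\Lambda\tilde\varphi.$$
Then $p$ is small. With $U_1=U+U'P^{-1}J$, which is regular of size $\vartheta$, and with some small $H$,
$$\begin{aligned}\Lambda\,\partial\tilde\varphi&=(I+U_1)\pi-\Lambda^{-1}\varphi\xi_0+\vartheta\,O(\sqrt g;g),\\ \partial p&=(I+U_1)\pi+H\xi_0+p\,\mathcal S_2\xi+\vartheta\,O(\sqrt g;g).\end{aligned}\tag{C9}$$

### C.4 The fast variables

**Lemma C.3.** *We have $|e|\lessapprox\tilde\beta\omega\psi$ and $|\varphi|\lessapprox\omega\psi$, which improves (H3). Moreover,*
$$n_0\cdot e\prec\vartheta\tilde\beta\omega\psi+\sqrt\eta\,\exp\big(-\textstyle\sum\chi/C\big).$$

*Proof.* Put $k_1=\eta m_{K-1}/\Lambda\asymp\chi\omega^2$ and $k_2=\eta m/w_K^2\asymp\chi$. Up to errors $\prec\vartheta\chi\psi$,
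$$\mathbb E\partial\varphi=k_1j,\qquad\mathbb E\partial e=k_1M_\perp^\top j-k_2P_*e,$$
where $j$ may be replaced by its linearization (A3). At early steps these errors are $\ll\chi\omega^2\cdot\omega\psi$.

Along this linear system, $V=|e|^2+s_1\varphi^\top A\varphi$ has derivative
$$-2k_2e^\top P_*e-2k_1s_1|j|^2\le-\chi\omega^2V/C.$$
At early steps the increments of $e$ and $\varphi$ are $\lessapprox\omega\sqrt g$. Lemma A.1(a) gives $|e|+|\varphi|\lessapprox\omega\psi$ there.

It follows that $|J\,\mathbb E\pi|\lessapprox\chi\tilde\beta\omega\psi$ at early steps. At late steps the same bound follows from (H3), because $\omega\ll1$. Apply Lemma A.1(a) to $|e|^2$, using (C8) and $\mathsf r\asymp\chi$. This gives the bound on $e$.

Next apply it to $|\tilde\varphi|^2$, using (A3), (C9) and $\mathsf r\asymp\chi\omega^2$. This gives the bound on $\varphi$.

Finally, $v$ is an eigenvector of $P_*$ and $M_\perp v=0$. In the equation for $v\cdot e$, both the forcing and the noise therefore have an additional factor $\vartheta$. A last application of Lemma A.1(a), together with $n_0-v\prec\vartheta$, proves the final claim. ∎

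### C.5 Summation by parts

**Lemma C.4.** *The following hold on any steady window.*

1. *If $H$ is small, then $\sum H\xi\prec\tilde\beta(1+\mathsf g)$.*
2. *If $G$ is regular of size $a$, then $\sum G\pi\prec a(1+\mathsf g)$ and $\sum G\xi\prec\tilde\beta a(1+\mathsf g)$.*
3. *If $G_1,G_2$ are slow of sizes $a,a/\zeta$, then $\sum(G_1\xi+G_2\tilde\pi)\prec a$.*

*Proof.* Let $H$ be tame of size $a$. Solve (C8) for $\xi$ and sum $HP^{-1}\partial e$ by parts. The boundary terms are $\prec a\tilde\beta$. Since $\omega\psi\cdot\chi\omega\psi=g$, both $\partial(HP^{-1})\,e$ and $\partial(HP^{-1})\,\partial e$ are $a\tilde\beta\,O(\sqrt g;g)$. Hence
$$\sum H\xi=\sum HP^{-1}J\pi+O_\prec\big(\tilde\beta a(1+\mathsf g)\big).\tag{C10}$$

(1) If $H$ is small, then $HP^{-1}J\pi=\tilde\beta\,O(\sqrt g;g)$ by (C2). Apply (C10).

(2) Solve the second line of (C9) for $\pi$, and absorb $(I+U_1)^{-1}$ into $G$. The terms containing $\xi$ are covered by (1). Sum $G\,\partial p$ by parts. We have
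$$\partial G\,\partial p\prec ag,\qquad p\,\partial G=pG'\xi+a\,O(\sqrt g;g).$$
By (1), $\sum pG'\xi\prec(\tilde\beta/\beta)a(1+\mathsf g)$. This proves the first bound. The second follows from the first and (C10).

(3) Solve the first two equations of (C4) for $(\xi,\tilde\pi)$. This gives
$$G_1\xi+G_2\tilde\pi=F_1\,\partial\varrho+F_2\,\partial(z/\zeta)+a\,O(\beta\sqrt g;\beta^2g),$$
with $F_1,F_2$ slow of size $a$.

Let $o$ denote either $\varrho-s_1v$ or $z/\zeta$, and sum $F_i\,\partial o$ by parts. We have $\partial F_i\,\partial o\prec a\beta^2g$ and
$$o\,\partial F_i=oF_i'\xi+oF_i''B^\top\pi/w+a\,O(\beta\sqrt g;\beta^2g).$$
The coefficients of $\xi$ and $\pi$ are regular of sizes $\beta a$ and $\beta^2a$. By (2), the total is $\prec a(1+\beta^2\mathsf g)$. By (H4), this is $\prec a$. ∎

Write $R\approx R'$ *at size $a$* if $\sum G(R-R')\ll a$ for regular $G$ of size one and steady windows with $\mathsf g\le1$. Such relations can be multiplied by regular sequences. The following terms are $\approx0$ at size one:

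- $c\,O(\sqrt g;g)$ with $c\ll1$;
- $G\pi$ with $G$ regular of size $\ll1$;
- $aG\xi$ with $G$ small or regular of size one, and $\tilde\beta a\ll1$.

Put $\Gamma=\eta^2m_{K-1}^2M_\perp M_\perp^\top$. Its eigenvalues on $u^\perp$ are comparable to $\chi^2\omega^2$. By Wick's formula, $\mathbb E\pi\pi^\top-\Gamma\prec\vartheta g$.

**Lemma C.5.** *At size one, $H\xi_0\approx0$ for small $H$, and*
$$\partial p\approx\pi,\qquad \pi p^\top+p\pi^\top\approx-\Gamma.$$
*At late steps, $\pi p^\top\approx-\frac12\Gamma$.*

*Proof.* At late steps $\tilde\beta\ll1$, so $H\xi_0\approx0$. At early steps, Lemma C.3 bounds the mean of $H\xi_0$ by $\vartheta g/\omega\ll g$, plus a transient whose sum is $\prec\psi$. Its increments are $\ll\sqrt g$. This proves the first claim, and (C9) then gives $\partial p\approx\pi$.

Sum $G\,\partial(pp^\top)$ by parts. The boundary terms are $\prec\psi^2$. The remaining terms are $\psi\,O(\sqrt g;g)$ and $pp^\top G'\xi$. The coefficient of $\xi$ is $\psi/\beta$ times a small sequence. Thus
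$$0\approx\partial(pp^\top)\approx\pi p^\top+p\pi^\top+\pi\pi^\top\approx\pi p^\top+p\pi^\top+\Gamma.$$

At late steps $e\ll\omega\psi$. By (A3), $\mathbb E\pi=-k_1Ap$ up to an error $\ll g/\psi$. Work in the left singular basis of $M$, where $A$ and $\Gamma$ are diagonal. There $\pi_ip_j\approx-k_1A_ip_ip_j$, so $A_j\pi_ip_j\approx A_i\pi_jp_i$. Combining this with the symmetric relation gives
$$\pi_ip_j\approx-\frac{A_i\Gamma_{ij}}{A_i+A_j}=-\tfrac12\Gamma_{ij}.\qquad∎$$

### C.6 The dormant weights

**Proposition C.6.** *For $l<K$, $c_l\prec\vartheta\rho$. Let $\mathcal P(N_1,\dots,N_K)$ be a homogeneous polynomial of degree $i$ that depends on $N_1$ only through $N_1N_1^\top$. Then on every window,*
$$\sum\big(\partial\mathcal P-\eta\langle\nabla\mathcal P,\nabla_Nf\rangle\big)\prec\vartheta\rho^i.\tag{C11}$$

*Proof.* By Lemma C.1 and its proof, $\iota$ is slow of size $\vartheta$. Lemma C.4(3) gives $\sum G\mathcal T\prec\vartheta\rho$ for slow $G$ of size one. Sum the first equation of (C5), using the monotonicity of $w\vartheta\rho$. This gives $c_l\prec\vartheta\rho$.

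The same equation now shows that $c_1$ is slow of size $\vartheta\rho$. Expand $\partial\mathcal P$ using (C5). The term $N_1\xi n_0^\top$ does not contribute, since $N_1n_0=0$. The terms containing $c_1$ or $\mathcal T$ are covered by Lemma C.4(3). The second-order terms are $\prec\vartheta^2\rho^i\beta^2g$, and (H4) bounds their sum. ∎

**Proposition C.7.** *We have $y\ll b$ and $|B|\lesssim b$. Summing from the start of the plateau,*
$$|B|^2+\sum\operatorname{tr}(B^\top\Gamma B)\lesssim\rho^2.\tag{C12}$$
*At late steps, at sizes $b$, $\rho$ and $\chi^2\omega^2$ respectively,*
$$\partial B\approx\eta M_\perp Z^\top-\tfrac12\Gamma B,\qquad\partial N_l\approx\eta\nabla_lf\ \ (l\le K),\qquad\partial\Gamma\approx0.\tag{C13}$$

*Proof.* At size $b$ we have $\mathcal T\approx0$. Insert the formula for $\partial n$ into (C6). The term proportional to $(\Lambda\varphi)\xi_0y^\top$ is negligible by Lemma C.5. All other terms containing $\partial n$ are of the three negligible types listed above. Hence
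$$\partial B\approx\pi y^\top+\eta M_\perp Z^\top,\qquad\partial(w_Ly)/w_L\approx B^\top\pi.$$

Set $q=y-B^\top p$. By Lemma C.5,
$$\partial(B^\top p)\approx B^\top\pi+y\,(\pi\cdot p+|\pi|^2)\approx B^\top\pi+\tfrac12(\operatorname{tr}\Gamma)\,y.$$
Also $\partial w_L/w_L=\Lambda^{-2}\xi_0+O(\vartheta\sqrt g;g)$, so $(\partial w_L/w_L)B^\top p\approx0$. Since $y-q\prec\psi b$, we obtain
$$\partial(w_Lq)\approx-\tfrac12(\operatorname{tr}\Gamma)\,w_Lq\qquad\text{at size }w_Lb.$$

A window with $\sum\chi^2\omega^2\le1$ has $\sum g\prec1$. Indeed, $g>2\chi^2\omega^2$ implies $\beta>1/2$, and then (H4) applies. Initially $q\ll b$. Lemma A.1(b) therefore gives $q\ll b$ throughout, and hence $y\ll b$.

Moreover, $q$ is regular of size $\ll b$. In $\partial q$ the terms $B^\top\pi$ cancel. The coefficient of $\xi$ consists of a multiple of $y$, a regular term of size $\vartheta\rho$, and $b/\beta$ times a small sequence. Everything else is $\vartheta b\,O(\sqrt g;g/\psi)$.

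Consequently $\pi q^\top\approx0$, and
$$\partial B\approx\pi p^\top B+\eta M_\perp Z^\top.$$
Lemma C.5 gives the first relation in (C13). The other two follow from Lemma C.2, since $\tilde\beta\ll1$ at late steps.

At all steps, $|\partial B|^2\ll b^2g$, and $\langle B,\pi p^\top B\rangle$ involves only the symmetric part of $\pi p^\top$. Therefore
$$\partial|B|^2\approx2\eta f-\operatorname{tr}(B^\top\Gamma B)\qquad\text{at size }b^2.$$
Subtracting (C11) for $\mathcal P=|N_K|^2$, and using (H4), proves (C12).

When $g>2\chi^2\omega^2$, (C12) gives $|B|\lesssim b$. The other steps form an initial interval. On it, Young's inequality gives
$$2\eta f-\operatorname{tr}(B^\top\Gamma B)\le\chi^2\omega^2\big(Cb^2-|B|^2/C\big),$$
and Lemma A.1(b) again gives $|B|\lesssim b$. ∎

Since $c_K=y-N_Kz_{K-1}$, we have now improved (H1)–(H3). It remains to improve (H4), which we do while following the trajectory.

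## Appendix D. Proofs of the theorems

Since $t_0=o(T)$, the shift of the time origin is harmless. Put $w_*=w(T)$. Then
$$\eta w_*^{3L-4}\asymp\varepsilon^{L-2},\qquad T\asymp\varepsilon^{2-L}w_*^{-L}.\tag{D1}$$
In particular, $\eta/w_*^2$ is of the order of a positive power of $\varepsilon$ exactly when $\gamma>\gamma_c$. In that case choose $\kappa$ so that the second condition in (C1) is not met before $2T$. We also take $\kappa$ small enough that times comparable to $T$ are late.

### D.1 The Hebbian phase

Fix $R$, and consider the period during which $\rho\le R\varepsilon$. By (D1), we have $\beta\asymp_R\omega$ and $g\asymp_R\chi^2\omega^2$. Hence $\sum\beta^2g\lesssim_R\log(1/\varepsilon)$, which improves (H4). Also $\rho^{L-2}/w^{2K}\lesssim_R\chi$, so the third condition in (C1) is not met.

Since $|B|\lesssim_R\varepsilon\omega$, the drift accumulated by time $t$ satisfies
$$\sum\eta|\nabla_Nf|\lesssim_R\varepsilon\,(t/T)^{1-L/(4K)}.\tag{D2}$$
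By (C11), the rescaled variables $(N_1N_1^\top/\varepsilon^2,N_2/\varepsilon,\dots,N_K/\varepsilon)$ move arbitrarily little on $[0,a'T]$ when $a'$ is small.

For $t\ge a'T$, consider a window with $\mathsf g=\log^2(1/\varepsilon)$. By (C13), $Z$ and $\Gamma$ change on it by $o(1)$ relative to their scales. Apply Lemma A.1(b) to the difference between $B$ and its equilibrium value at the start of the window. At the end of the window,
$$\Gamma B=2\eta M_\perp Z^\top+o(\eta\varepsilon^K).$$
The map $M_\perp:v^\perp\to u^\perp$ is invertible, and $Zv=Z(v-n_0)=o(\varepsilon^K)$. With Lemma C.1, this gives
$$B^\top M_\perp=\frac{2}{\eta w^{2L-4}}\big(Z+o(\varepsilon^K)\big).$$

Insert this into (C11). The rescaled variables satisfy the integral form of (2), on the clock (4), with error $o(1)$. In these variables (2) is a closed polynomial system. Grönwall's inequality, followed by $a'\to0$, gives uniform convergence until $\rho=R\varepsilon$.

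The factorization
$$W_l=(I+c_ln_l^\top/w_l)(w_ln_ln_{l-1}^\top+N_l)$$
converts this into convergence of singular values. Also $\sigma_2(W)\le|BZ|$ by (A1), and $W\to s_1uv^\top$ by Lemma C.3. This proves Theorem 3.1(1). It also shows that $\rho$ reaches $R\varepsilon$ at time $(a_R+o(1))T$, where $a_R\uparrow1$ as $R\to\infty$.

### D.2 Take-off

Take $R$ large. For $t\in[T/2,2T]$, (D1) gives $\beta g\asymp\eta\rho^{L-2}$.

*The dormant weights do not shrink.* Let $\Phi=f-\operatorname{tr}(B^\top\Gamma B)/(4\eta)$. Then $|\Phi|\lesssim b\rho^K$. By (C13),
$$\partial\Phi\approx\eta|\nabla_N\Phi|^2+\eta|\nabla_B\Phi|^2\qquad\text{at size }b\rho^K.$$
As a function of $B$, $\Phi$ is strongly concave and vanishes at zero. Therefore
$$\eta|\nabla_B\Phi|^2\ge\frac{\chi^2\omega^2}{C}\big(\max_B\Phi-\Phi\big)\ge-\frac{\chi^2\omega^2}{C}\Phi.$$
Apply Lemma A.1(b) from time $T/2$. Once $\rho\ge R\varepsilon$, the negative part of $\Phi$, and hence that of $f$, is $\ll b\rho^K$.

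By (C11) and (H4), each $|N_l|^2$ with $l\le K$ can then decrease by at most $o(\rho^2)$. The same estimate gives
$$N_{l+1}^\top N_{l+1}-N_lN_l^\top=O(\varepsilon^2)+o(\rho^2)\qquad(l<K).$$
For large $R$, it follows that $|N_l|\ge\rho/2$ and $|Z|\gtrsim\rho^K$.

*Each doubling is quick.* Let $I$ be a window on which $\rho$ at most doubles. By (C13),
$$\partial f\approx\eta|\nabla_Nf|^2+\eta|M_\perp Z^\top|^2-\tfrac12\langle\Gamma B,M_\perp Z^\top\rangle\qquad\text{at size }b\rho^K.$$
Sum over $I$, using $|f|\lesssim\rho^L$, (C12) and Cauchy–Schwarz. The averaging error is $o(\rho^L+\eta\rho^{2K}|I|)$. We obtain
$$\eta\rho^{2K}|I|\lesssim\rho^L+\rho^L(\chi^2\omega^2|I|)^{1/2}.$$
Equivalently,
$$\beta^2g\,|I|\lesssim1,\qquad\eta|I|\lesssim\rho^{2-L}+T(\varepsilon/\rho)^{2L-4}.\tag{D3}$$

There are $O(\log(1/\varepsilon))$ doublings, so (H4) is improved. Their total duration is at most $CR^{4-2L}T+o(T)$. Letting $R\to\infty$, the run ends at time $(1+o(1))T$ through the third condition in (C1). At that time
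$$\rho=\rho_1,\qquad\rho_1^{L-2}\asymp\varepsilon^{3\kappa}w_*^{2K},\qquad\beta\asymp1.$$

During the last doubling, (C11) gives $\eta\sum f\gtrsim\rho_1^2$. By (D3), some step has $f\gtrsim\rho_1^L$. Since
$$(I-\varphi u^\top)W=mun_0^\top+BZ$$
is block diagonal, $\sigma_2(W)\gtrsim\rho_1^L$ at that step.

Finally, $2K<3L-4$. For small $\kappa$, (D1) gives $\rho_1^{L-2}\gg\varepsilon^{L-2}/\eta$, and hence $\rho_1^L\gg\varepsilon^L/\eta$. Together with part (1), this proves Theorem 3.1(2).

### D.3 The drop in the loss

Put $\alpha=w_*^{-2K}$ and $\mu=(\varepsilon^{3\kappa}/\alpha)^{L/(L-2)}\asymp\rho_1^L$. If $\gamma\ge\frac9{10}(L-2)$, then $\alpha\lesssim\lambda^{4/5}\le\eta^{-4/45}$. Since $3+2L/(L-2)\le9$, for small $\kappa$ we have
$$\varepsilon^{-\kappa}\eta\alpha^3\ll\mu^2.\tag{D4}$$

*A gradient inequality.* Let $\mathcal D=|\Delta W^\top|+|W^\top\Delta|$. Its zeros are partial sums of singular value decompositions of $M$, and they have finitely many loss values.

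Near a zero $W_*$, write $W=W'+W''$, where $W'$ is the singular value truncation to the rank of $W_*$. The gradient of $\mathcal L$ on the fixed-rank manifold at $W'$ is $O(\mathcal D)$. Łojasiewicz's inequality then gives $|\mathcal L(W')-\mathcal L(W_*)|\lesssim\mathcal D$. Since $M$ is invertible, we also have $|W''|\lesssim|\Delta W''^\top|\le\mathcal D$.

By compactness, for small $\mu_0$,
$$|\mathcal L-\mathcal L_1|\lesssim\mathcal D\le(|W_1|+|W_L|)\,|\nabla\mathcal L|\qquad\text{whenever }|\mathcal L-\mathcal L_1|\le\mu_0.\tag{D5}$$

*Descent.* Start when $\rho^{L-2}$ first reaches $\varepsilon^\kappa\mu$. At that time
$$\mathcal L-\mathcal L_1\prec\omega^2\psi^2+\rho^L\ll\mu.$$
Run for a further time $C\varepsilon^{-\kappa}\alpha/\mu=o(T)$. While the lower layers and $W$ stay bounded and $|W_L|^2\lesssim\alpha$, the Hessian is $O(\alpha)$ and the squared sample gradient is $\lessapprox\alpha$. Taylor expansion, the martingale bound and (D4) give
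$$\mathcal L\le\mathcal L_1-\tfrac12E+o(\mu),\qquad E:=\sum\eta|\nabla\mathcal L|^2.\tag{D6}$$

These bounds persist. By (A7) and (D4), each $Q_l$ changes by $o(1)$. Hence $Q_l=o(1)$ for $l<K$, and $-o(1)\preceq Q_K\preceq C\alpha$. This gives $\sigma_1(W_K)^{2L}\le\sigma_1(W)^2+o(1)$, while (D6) bounds $W$.

By (D3), $\rho$ reaches $\rho_1$ within time $O(\varepsilon^{-\kappa}/\mu)$. In the last doubling, the lower singular values of $W_K$ move by $\gtrsim\rho_1$ in time $O(\rho_1^{2-L})$. The martingale displacement over that period is $\lessapprox(\eta\alpha\rho_1^{2-L})^{1/2}\ll\rho_1$. By Cauchy–Schwarz, $E\gtrsim\rho_1^L\asymp\mu$.

From then on, (D5) and (D6) give $\partial E\gtrsim\eta E^2/\alpha$ until $\mathcal L\le\mathcal L_1-\mu_0$. This takes time $O(\alpha/\mu)$.

Conversely, $\mathcal L\ge\mathcal L_1-O(\sigma_2(W))$ by Eckart–Young, so part (1) excludes an earlier drop. This proves Theorem 3.1(3). ∎

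### D.4 Proof of Theorem 4.1

Take $\kappa$ small enough that $\varepsilon^{4\kappa}>2\eta^a$. The laws for the layer norms follow from Lemma C.1 and D.1.

The Hessian of the loss is the quadratic form $|dW|^2-\langle\Delta,d^2W\rangle$. The top eigenvalue of the first term is at most
$$\sum_l\sigma_1(W_{>l})^2\sigma_1(W_{<l})^2\sim\sum_l\frac{m^2}{w_l^2}\sim \frac{Ks_1^2}{w^2}.$$
Pairing $dW$ with $un_0^\top$ gives the matching lower bound.

The second term has norm $O(1+w^{K-2}|W_L^\top\Delta|)$. Since $|W_L^\top\Delta|\lesssim w_L|e|+|B|$, this is $o(w^{-2})$. The sharpness law follows.

If $\gamma\le\gamma_c$, then $w_*^2\lesssim\eta$. So $w(t)^2$ reaches $\eta^{1-a}$ at a time $o(T)$. By (C11) and (D2), the singular values of $N_l/\varepsilon$, $l\le K$, change by $o(1)$ before then. The statements about $W$ follow from (A1), Lemma C.3 and Proposition C.7. ∎
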